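# Sharp Wasserstein Error of Stochastic Mirror Langevin Dynamics for Mixed Models, with One Inner MCMC Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the accuracy of stochastic mirror Langevin dynamics for Bayesian mixed models with $n$ groups. Baek and Berchuck bounded its 2-Wasserstein error at step size $\epsilon$ by $O(\sqrt{\epsilon n})$, assuming exact group gradients and relative strong convexity of every group. With minibatch size $S$, we obtain the order $\min\{\sqrt{\epsilon n/S},\,\epsilon n^{3/2}/S\}$. Our main theorem proves this bound uniformly in time, with biased gradients and with no convexity away from the mode: it suffices to advance a stored Markov chain by one step whenever its group is visited, and to keep the iterates within a fixed distance of a pilot estimate. We give matching lower bounds on both sides of the crossover $\epsilon\asymp S/n^2$, and show that below it the leading covariance error does not depend on the inner sampler. We verify the hypotheses for logit mixed models with Pólya–Gamma augmentation.

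## 1. Introduction

Posterior sampling in a generalized linear mixed model (GLMM) is costly when there are many groups, because each group contributes an intractable integral over its random effects. Baek & Berchuck (2026) proposed *stochastic mirror Langevin dynamics* (SMLD) for this task. It subsamples groups, handles covariance constraints through a mirror map, and estimates each group gradient by an inner Markov chain Monte Carlo (MCMC) run. Their Theorem 4.4 states that, for $\epsilon=O(n^{-(1+\delta)})$ with $\delta\in(0,1)$, the law $\rho_k$ of the $k$-th iterate and the dual posterior $\nu$ satisfy
$$W_2(\rho_k,\nu)=O\big(e^{-knm\epsilon/4}W_2(\rho_0,\nu)+\sqrt{\epsilon n}\big).\tag{1}$$
The theorem assumes that every group is relatively $m$-strongly convex and that group gradients are exact. The authors leave open both a tight finite-sample bound and the effect of the biased inner sampler.

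Later work has kept global convexity and unbiased gradients. Tong et al. (2026) extend the analysis of Li et al. (2022) to stochastic mirror Langevin algorithms, with an error of order $\sqrt\epsilon$. In Euclidean geometry, Paulin & Whalley (2026b) prove a first-order upper bound. They combine a Gaussian convolution inequality (Paulin & Whalley, 2026a) with the discretization bound of Pedrotti & Whalley (2026), and we use their coupling.

Storing one latent chain per group is familiar from minibatch stochastic EM (Kuhn et al., 2020). It falls outside quantitative theory for a fixed, rapidly mixing noise chain, such as Seo (2026). The stored variables need at least $n/S$ iterations to be renewed, which can far exceed the relaxation time $1/(n\epsilon)$ of the parameter.

We make three contributions. First, under the hypotheses behind (1) and a fourth-moment condition, we improve (1) and prove a lower bound (Theorem 4.2). Second, and mainly, we obtain the improved order with a single inner MCMC step and without global convexity (Theorem 4.5). Third, we identify the leading variance inflation and show that the autocorrelation of the inner chain cancels from it (Theorem 4.6).

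Section 2 shows by example why new hypotheses are needed. Section 3 describes the algorithm, Section 4 states the results, and Section 5 applies them to the logit GLMM. Section 6 discusses limitations. The Appendix contains the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $x^{\otimes2}=xx^\top$ and $\operatorname{Sym}M=M+M^\top$. Throughout, $1\le S\le n$ and
$$h=n\epsilon,\qquad p=\frac Sn,\qquad \tau=\frac hp=\frac{\epsilon n^2}{S},\qquad \mathcal E=\frac{\min\{\sqrt\tau,\tau\}}{\sqrt n}=\min\Big\{\sqrt{\frac{\epsilon n}{S}},\frac{\epsilon n^{3/2}}{S}\Big\}.$$
Constants $c,C$ may depend on the dimension and on quantities fixed in the hypotheses, but never on $n,\epsilon,S,k$.

## 2. Motivation: The Variance of a Random Intercept

Let $y_i\mid\gamma_i\sim N(\gamma_i,1)$ and $\gamma_i\sim N(0,\Sigma)$. Take the parameter $\Omega=1/\Sigma$ and the barrier $-\log\Omega$, so that the dual variable is $-\Sigma$. The negative log-likelihood of group $i$ has $\Omega$-derivative
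$$\frac{\Sigma^2(y_i^2-1-\Sigma)}{2(1+\Sigma)^2}.$$
The slope of this function vanishes as $\Sigma\to0$. Relative strong convexity therefore fails for every group and every dataset. In addition, a Gaussian step makes $\Sigma$ negative with positive probability, so some safeguard is unavoidable.

The inner sampler creates a separate problem. Suppose it is a Gaussian autoregression with coefficient $a\ne0$, restarted from the conditional mean at every visit. Averaging the complete-data gradient $(\gamma^2-\Sigma)/2$ over $R$ steps gives the bias
$$-\frac{\Sigma}{2(1+\Sigma)R}\sum_{t=1}^Ra^{2t}.$$
This does not shrink with $\epsilon$, and it is negligible on the posterior scale $n^{-1/2}$ only if $R\gg\sqrt n$. We therefore continue each inner chain from its last state.

## 3. Mirror Langevin Sampling for Mixed Models

### 3.1 Dynamics in the Dual Space

Let $\pi\propto e^{-f}$ on an open convex set $\Theta\subseteq\mathbb R^d$, with $f=\sum_{i=0}^nf_i$. Here $f_0$ comes from the prior and $f_i$ from the marginal likelihood of group $i$. Let $\phi$ be a $C^2$ mirror function with positive definite Hessian. For $\vartheta=\nabla\phi(\theta)\in\Theta^*=\nabla\phi(\Theta)$, put
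$$V_i(\vartheta)=\nabla f_i(\theta),\quad V=\sum_{i=0}^nV_i,\quad \bar V=\frac1n\sum_{i=1}^nV_i,\quad A(\vartheta)=\nabla^2\phi(\theta),\quad \nu=\nabla\phi_\#\pi.$$
Integration by parts in $\theta$ gives, for test functions $\psi$,
$$\mathbb E_\nu[\psi V]=\mathbb E_\nu[A\nabla\psi].\tag{2}$$
The mirror Langevin diffusion has generator $\mathcal L=A:\nabla^2-V\cdot\nabla$ and is reversible under $\nu$ (Chewi et al., 2020). With independent uniform indices $i_j$ and standard normal $Z_k$, SMLD is
$$\vartheta_{k+1}=\vartheta_k-\epsilon\Big\{\frac nS\sum_{j=1}^SV_{i_j}(\vartheta_k)+V_0(\vartheta_k)\Big\}+\sqrt{2\epsilon A(\vartheta_k)}\,Z_k.\tag{3}$$
We denote by $\vartheta^*=\nabla\phi(\theta^*)$ a zero of $V$, and set $J=A(\vartheta^*)$ and $H=\nabla^2f(\theta^*)$.

### 3.2 Gradients from Stored Chains

Let $\Pi_{i,\vartheta}$ be the law of the random effect $\gamma_i$ given $y_i$ and $\theta$. Put $G_i(\vartheta,\gamma)=-\nabla_\theta\log p(y_i,\gamma\mid\theta)$ and $g_i=G_i-V_i$. When differentiation under the integral is allowed, we have for bounded $\varphi$
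$$\Pi_{i,\vartheta}G_i=V_i,\qquad\nabla_\theta\,\Pi_{i,\vartheta}\varphi=-\Pi_{i,\vartheta}[\varphi g_i].\tag{4}$$
Let $K_{i,\vartheta}$ be a Markov kernel preserving $\Pi_{i,\vartheta}$. Given a pilot estimate $\vartheta^\circ$ and a radius $r$, define
$$\mathcal K_r=\{\vartheta:|A(\vartheta^\circ)^{-1/2}(\vartheta-\vartheta^\circ)|\le r\}.$$

**Algorithm 1 (one iteration).** One value $\gamma_i$ is stored for each group.

1. For $j=1,\dots,S$ in turn, visit a uniformly drawn group $i$. Run $R$ steps $\gamma^{(1)},\dots,\gamma^{(R)}$ of $K_{i,\vartheta_k}$ from the stored value $\gamma^{(0)}$. Set $\widehat V_j=R^{-1}\sum_{t=1}^RG_i(\vartheta_k,\gamma^{(t)})$ and store $\gamma^{(R)}$.
2. Apply (3) with $\widehat V_j$ in place of $V_{i_j}(\vartheta_k)$.
3. If the result is outside $\mathcal K_r$, move it toward $\vartheta^\circ$ until it reaches $\mathcal K_r$.

If the $R$ draws were independent and exact, the covariance of $\widehat V_j$ at $\vartheta^*$ would be
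$$\Psi^{(R)}=\frac1n\sum_{i=1}^n\Big\{(V_i-\bar V)^{\otimes2}+\frac1R\Pi_{i,\vartheta^*}[g_i^{\otimes2}]\Big\}.$$

## 4. Error Analysis

### 4.1 Exact Group Gradients

We begin in the setting of (1).

**Assumption 4.1 (Global regularity).** We have $\Theta^*=\mathbb R^d$. The map $\sqrt A$ is $\sqrt\alpha$-Lipschitz, each $V_i$ is $L$-Lipschitz, and
$$(\vartheta-\vartheta')^\top\{V(\vartheta)-V(\vartheta')\}\ge nm|\vartheta-\vartheta'|^2.$$
The quantities $J$, $J^{-1}$ and $n^{-1}\sum_{i\ge1}|V_i(\vartheta^*)|^4$ are bounded in $n$.

The first condition is needed for (3) to be defined. Strong convexity is imposed only on the sum. The fourth moment is the only addition to the setting of (1), and a second moment does not suffice for a uniform first-order bound (Paulin & Whalley, 2026b).

**Theorem 4.2.** *Under Assumption 4.1, for $n\ge C$ and $n\epsilon\le c$, the chain (3) with square-integrable initial law satisfies*
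$$W_2(\rho_k,\nu)\le e^{-knm\epsilon/4}W_2(\rho_0,\nu)+C\big(\mathcal E+\sqrt{\epsilon/n}\big).$$
*If $n^{-1}\sum_{i\ge1}|V_i(\vartheta^*)-\bar V(\vartheta^*)|^2$ is bounded away from zero, then $\lim_kW_2(\rho_k,\nu)\ge c\,\mathcal E$.*

The proof is in Appendix A.1.

**Remark.** The two bounds match whenever $\epsilon\ge S^2/n^4$. For fixed $S$, the order in (1) is thus optimal when $\delta\le1$, and is improved by a power of $n$ for every $\delta>1$.

### 4.2 Inner MCMC without Global Convexity

The following conditions hold uniformly in $n$, in $i$, and in $\vartheta$ ranging over a ball $\mathcal B\subset\Theta^*$ of fixed radius around $\vartheta^*$.

**Assumption 4.3 (Regular posterior).** On $\mathcal B$, the map $A$ is bounded in $C^3$, $A^{-1}$ is bounded, and $V/n$ is bounded in $C^2$. Moreover $H\succeq cnI$, and for all $t,j>0$,
$$\mathbb E_\nu\big[|\vartheta-\vartheta^*|^2\,;\,|\vartheta-\vartheta^*|>t\big]=O(n^{-j}).$$

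**Assumption 4.4 (Inner sampler).** The identities (4) hold, together with the following.

1. The kernel $K_{i,\vartheta}$ is reversible and positive semidefinite on $L^2(\Pi_{i,\vartheta})$. Any two of its transition laws are within total variation distance $1-\kappa$, where $\kappa>0$.
2. For each $q$, $\sup_\gamma K_{i,\vartheta}|G_i(\vartheta,\cdot)|^q(\gamma)\le C_q$.
3. For each monomial $\mathsf m$ of degree at most two in the entries of $G_i(\vartheta,\cdot)$, the operator $\varphi\mapsto K_{i,\vartheta}(\mathsf m\varphi)$ on bounded functions is bounded in $C^2$ as a function of $\vartheta$, in operator norm.

Reversibility and positivity hold for every two-block data augmentation sampler (Liu et al., 1994). No individual $f_i$ needs to be convex anywhere.

**Theorem 4.5.** *Let Assumptions 4.3 and 4.4 hold. Fix any $R\ge1$, any $\bar\delta\ge1$, and a sufficiently small constant $r>0$. Suppose that $\vartheta^\circ\in\mathcal B$, $\vartheta^*\in\mathcal K_{r/2}$, $n\ge C$ and $n^{-\bar\delta}\le n\epsilon\le c$. From any $\vartheta_0\in\mathcal K_r$ and any stored values, Algorithm 1 satisfies*
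$$W_2(\rho_k,\nu)\le C\Big(e^{-ck\min\{n\epsilon,\,S/n\}}+\min\Big\{\sqrt{\frac{\epsilon n}S},\frac{\epsilon n^{3/2}}S\Big\}\Big)\qquad\text{for all }k\ge0.$$
*Suppose further that $\operatorname{tr}\Psi^{(R)}$ is bounded away from zero, and that either $\tau\ge C$ or $\tau+S/n\le c$. Then $W_2(\rho_k,\nu)\ge c\,\mathcal E$ for all $k\ge C\log n/\min\{n\epsilon,S/n\}$.*

The proof is in Appendix A.3.

**Remark.** For fixed $S$ and $\epsilon=n^{-(1+\delta)}$, the error after burn-in has exact order $n^{-\delta/2}$ if $0<\delta<1$, and $n^{1/2-\delta}$ if $\delta>1$. This holds already for $R=1$. For $\delta>3/2$ the error is $o(1/n)$, a scale that Gaussian limits such as those of Negrea et al. (2022) do not resolve. An error of $\tau\le1$ posterior standard deviations costs $O(n\tau^{-1}\log n)$ inner transitions. The bound (1) calls for order $n\tau^{-2}\log n$ exact group gradients.

### 4.3 Variance Inflation

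Theorem 4.6 of Baek & Berchuck (2026) gives an approximate Lyapunov equation for the covariance of SMLD with independent inner draws. For small steps we obtain such an equation for the excess over the exact posterior covariance, with dependent draws.

**Theorem 4.6.** *Under the hypotheses of the upper bound in Theorem 4.5, let $\tau\le1$ and $k\ge C(n\epsilon)^{-1}\log n$. Then $\mathcal D_k=\operatorname{Cov}(\rho_k)-\operatorname{Cov}(\nu)$ satisfies*
$$HJ^{-1}\mathcal D_k+\mathcal D_kJ^{-1}H=\frac{\epsilon n^2}{S}\Big\{\Psi^{(R)}+O\big(\sqrt\tau+\sqrt{S/n}\big)\Big\}.$$

The proof is in Appendix A.5.

**Remark.** The leading term does not involve the kernels. It has the form known for independent gradient noise (Vollmer et al., 2016). Autocorrelation adds noise, but the stored variables also lag behind the parameter and slow it down. The two effects cancel, as in a fluctuation–dissipation relation.

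## 5. Application to the Logit GLMM

Let $y_{ij}$ be binomial with $M$ trials and log-odds $\eta_{ij}=x_{ij}^\top\beta+z_{ij}^\top\gamma_i$, where $\gamma_i\sim N(0,\Omega^{-1})$. Following Baek & Berchuck (2026), take $\phi=|\beta|^2/2-\log\det\Omega$ and use the Pólya–Gamma sampler of Polson et al. (2013).

**Proposition 5.1.** *(a) If covariates and group sizes are bounded, Assumption 4.4 holds on every compact subset of $\Theta^*$.*

*(b) Suppose that the groups are i.i.d. from the model at $\theta^\dagger\in\Theta$, with finitely many covariate patterns and nonsingular Fisher information. Suppose that the law $P_\theta$ of a group converges to $P_{\theta^\dagger}$ only if $\theta\to\theta^\dagger$. Let the prior have a smooth positive density and a finite second moment of $\vartheta$. Then, almost surely, Assumption 4.3 holds for large $n$, and the maximum likelihood estimate from the first $n_1$ groups is an admissible pilot whenever $n_1\to\infty$.*

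The proof is in Appendix A.6.

For example, the identifiability and information conditions hold for one binomial response with $M\ge2$ and $\eta=\beta+\sigma Z$, where $Z$ is standard normal. Let $\ell$ be the logistic function of $\eta$. The Jacobian determinant of $(\beta,\sigma)\mapsto(\mathbb E\ell,\mathbb E\ell^2)$ is a positive multiple of the covariance of $\ell$ and $Z$ under the law tilted by $\ell'$, and is therefore positive. Each level set of $\mathbb E\ell$ is a curve over $\sigma\in(0,\infty)$ along which $\mathbb E\ell^2$ increases. The map is thus a diffeomorphism onto an open set, and both coordinates are linear in $P_\theta$.

## 6. Discussion

A single inner MCMC step per visit gives SMLD the same order of accuracy as exact group gradients. The guarantee covers the logit GLMM with the inner sampler used in practice.

Several limitations remain. Theorem 4.5 needs a pilot within a small constant distance of the mode and says nothing about global search. Its burn-in takes at least a logarithmic number of passes through the data. With dependent draws, we have not proved the lower bound when $\tau\asymp1$ or $S\asymp n$. Finally, the inner kernels must be uniformly ergodic, and we have not tracked the dependence on dimension.

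## Appendix A. Proofs

Translate the dual space so that $\vartheta^*=0$, and call the iterates $x_k$. Put $v=V/n$ and $\mathcal Z_k=\sqrt{2\epsilon A(x_k)}Z_k$. Let $\mathbb E_k$ denote conditioning on everything before iteration $k$. We often use $h^2/S=\epsilon\tau$ and $h/\sqrt n\le\mathcal E$.

We also use two standard facts. For martingale differences $d_l$ and $q\ge2$, Burkholder's inequality gives $\|\sum d_l\|_q^2\le C_q\sum\|d_l\|_q^2$. Next, suppose $X_t$ is continuous in $L^2$ and $\frac d{dt}\mathbb E\psi(X_t)=\mathbb E[Y_t^\top\nabla\psi(X_t)]$ for all test functions $\psi$. By Theorem 8.3.1 of Ambrosio et al. (2008),
$$W_2(\operatorname{Law}X_0,\operatorname{Law}X_T)\le\int_0^T\|\mathbb E[Y_t\mid X_t]\|_2\,dt.\tag{5}$$

### A.1 Proof of Theorem 4.2

Write (3) as $x_{k+1}=x_k-hv(x_k)-h\xi_k+\mathcal Z_k$. Then $\mathbb E_k\xi_k=0$ and $\mathbb E_k|\xi_k|^4\le CS^{-2}(1+|x_k|)^4$.

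Let $X_t$ be the stationary diffusion. The inequality $\mathcal L|x|^4\le-4nm|x|^4+C|x|^2(1+|x|^2)$ gives $\|X_t\|_4\le Cn^{-1/2}$. Hence $\|V(X_t)\|_2\le C\sqrt n$, and $\|X_t-X_0\|_2\le C\sqrt\epsilon$ for $t\le\epsilon$. Put $x'_k=X_{k\epsilon}$.

**Subsampling error.** Choose a constant $r$ such that $A\succeq cI$ on $\{|x|\le r\}$. We write
$$-h\xi_k+\mathcal Z_k=\sqrt{2\epsilon A(x_k)}Z_k'+\omega_k.$$
If $\tau\le1$ and $|x_k|\le r$, we obtain $Z'_k$ from Lemma A.1, applied conditionally. Otherwise we take $Z'_k=Z_k$. In both cases $Z_k'$ is standard normal and independent of the past, and $\mathbb E_k\omega_k=0$. We drive $X$ by the Brownian motion built from the increments $\sqrt\epsilon Z'_k$ and independent bridges.

Since $|x|^21_{|x|>r}\le4|x-x'|^2+16|x'|^4/r^2$,
$$\|\omega_k\|_2^2\le Ch\mathcal E^2+Ch^2\,\mathbb E[|x_k|^2;|x_k|>r]\le C\big(h\mathcal E^2+\epsilon^2+h^2\|x_k-x'_k\|_2^2\big).$$

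**Discretization error.** We have
$$x'_{k+1}=x'_k-hv(x'_k)+\sqrt{2\epsilon A(x'_k)}Z'_k-I_k+I'_k,\qquad I_k=\int_0^\epsilon\{V(X_{k\epsilon+t})-V(x'_k)\}\,dt.$$
Here $I_k'$ is a stochastic integral with $\|I'_k\|_2\le C\epsilon$, and $\|I_k\|_2\le Ch\sqrt\epsilon$.

Let $P_t$ be the semigroup of $X$. By the spectral theorem, define $w=\psi(-\mathcal L)V$, where
$$\psi(z)=\frac{\int_0^\epsilon(1-e^{-tz})\,dt}{1-e^{-\epsilon z}}\in[0,\epsilon].$$
Then $\mathbb E_kI_k=(P_\epsilon-I)w(x'_k)$ and $\|w(x'_k)\|_2\le C\epsilon\sqrt n\le C\mathcal E$. Also,
$$\|w(x'_{k+1})-w(x'_k)\|_2^2=2\langle w,(I-P_\epsilon)w\rangle_\nu\le\epsilon^2\|V(X_\epsilon)-V(X_0)\|_2^2\le Ch^2\epsilon.$$
So $I_k-w(x'_{k+1})+w(x'_k)$ is a martingale difference with second moment at most $Ch^2\epsilon\le Ch\mathcal E^2$.

Lemma A.2 now applies with $w_k=-w(x'_k)$ and $\iota_k=0$. For small $h$ it gives
$$\|\delta_{k+1}\|_2^2\le(1-mh/2)\|\delta_k\|_2^2+C(h\mathcal E^2+\epsilon^2).$$
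Couple $x_0$ and $x'_0$ optimally and iterate. Since $\epsilon^2/h=\epsilon/n$, the upper bound follows.

**Lower bound.** Sharing indices and noise contracts mean squared distances by the factor $1-2mh+Ch^2+2\alpha\epsilon<1$. Hence $\rho_k$ converges in $W_2$ to an invariant law $\rho$. Put $W=W_2(\rho,\nu)$ and $\psi(x)=x^\top v(x)-\operatorname{tr}A(x)/n$.

By (2), $\mathbb E_\nu\psi=0$. Stationarity of $\mathbb E|x_k|^2$ under $\rho$ gives
$$\mathbb E_\rho\psi\ge\frac h2\|\xi_0\|_2^2\ge\frac hS\big(c-CW^2-C/n\big).$$
On the other hand, $|\psi(x)-\psi(x')|\le C(|x|+|x'|+1/n)|x-x'|$, so $\mathbb E_\rho\psi\le CW(W+n^{-1/2})$. Therefore $W(W+n^{-1/2})\ge c\tau/n$, which implies $W\ge c\mathcal E$. ∎

### A.2 Supporting Results for Theorem 4.2

The first lemma is due to Paulin & Whalley (2026a). We include a short proof.

**Lemma A.1 (Gaussian convolution).** *Let $\zeta$ be centered and independent of $\mathcal Z\sim N(0,\Sigma)$, with $\Sigma\succeq\sigma^2I$. Then $W_2(\operatorname{Law}(\zeta+\mathcal Z),\operatorname{Law}\mathcal Z)\le\|\zeta\|_4^2/\sigma$.*

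*Proof.* Convolution does not increase $W_2$, so after scaling we may take $\Sigma=I$. Let $\psi(x)=\mathbb E[\zeta\mid\mathcal Z+t\zeta=x]$ and $N=\|\psi(\mathcal Z+t\zeta)\|_2$. For an independent copy $\zeta'$,
$$N^2=\mathbb E\big[\zeta^\top\{\psi(\mathcal Z+t\zeta)-\psi(\mathcal Z+t\zeta')\}\big].$$
Given $\zeta$ and $\zeta'$, let $q_1,q_2$ be the two shifted Gaussian densities. Then $\int(\sqrt{q_1}-\sqrt{q_2})^2\le t^2|\zeta-\zeta'|^2/4$, so
$$\Big|\int\psi\,(q_1-q_2)\Big|\le\frac t2|\zeta-\zeta'|\Big\{2\int|\psi|^2(q_1+q_2)\Big\}^{1/2}.$$
Cauchy–Schwarz gives $N^2\le2t\|\zeta\|_4^2N$. Now apply (5) on $[0,1]$. ∎

When we apply this lemma conditionally, we choose optimal couplings measurably (Villani, 2009, Corollary 5.22) and add the auxiliary randomness to the filtration.

**Lemma A.2 (Perturbed contraction).** *Let $v$ be Lipschitz and $m$-strongly monotone, and let $\sqrt A$ be Lipschitz. For adapted $x_k,x'_k,w_k$, suppose that $\delta_k=x_k-x'_k+w_k$ satisfies*
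$$\delta_{k+1}=\delta_k-h\{v(x_k)-v(x'_k)\}+\sqrt{2\epsilon}\{\sqrt{A(x_k)}-\sqrt{A(x'_k)}\}Z'_k+\eta_k+\iota_k,$$
*where $Z_k'$ is standard normal and independent of the past, and $\mathbb E_k\eta_k=0$. For small $h$ and large $n$,*
$$\|\delta_{k+1}\|_2^2\le(1-mh)\|\delta_k\|_2^2+C\big(h\|w_k\|_2^2+\|\eta_k\|_2^2+h^{-1}\|\iota_k\|_2^2\big).$$

*Proof.* Put $z=x_k-x'_k$. Expanding the square,
$$\mathbb E_k|\delta_{k+1}-\iota_k|^2\le|\delta_k|^2-(2mh-Ch^2-C\epsilon)|z|^2+Ch|z||w_k|+2\mathbb E_k|\eta_k|^2.$$
By Young's inequality, the right side is at most $(1-3mh/2)|\delta_k|^2+Ch|w_k|^2+2\mathbb E_k|\eta_k|^2$. Conclude with $|y+\iota|^2\le(1+mh/2)|y|^2+(1+2/(mh))|\iota|^2$. ∎

### A.3 Proof of Theorem 4.5

The law of Algorithm 1 is equivariant under linear changes of coordinates, so we may assume $A(\vartheta^\circ)=I$. Then $J=I+O(r)$, and Step 3 is Euclidean projection onto a ball lying between $\{|x|\le r/2\}$ and $\{|x|\le3r/2\}$. Let $m$ be the monotonicity constant of Lemma A.3.

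**Decomposition of the gradient.** We suppress the group index on kernels and functions. For a family $\varphi=(\varphi_i)$, write
$$\langle\varphi\rangle_k=\frac1n\sum_i\varphi_i(\gamma_{i,k}),\qquad\bar\Pi\varphi=\frac1n\sum_i\Pi_{i,0}\varphi_i,$$
where $\gamma_{i,k}$ is the value stored at the start of iteration $k$. Define
$$Q_x=I-\frac{I-K_x^R}n,\qquad T_x=Q_x^S,\qquad u(x)=\frac1R\sum_{t\ge1}K_x^tg(x),\qquad b(x)=\frac{I-T_x}p\,u(x).$$
The kernel $Q_x$ describes one stored variable over one visit, and $T_x$ describes it over one iteration. The function $u$ solves a Poisson equation, as in Benveniste et al. (1990).

Call a family $\varphi(x)$ *regular* if it is bounded in $C^2$ for the supremum norm and $\Pi_x\varphi(x)=0$. The operator $I-K_0+\Pi_0$ has a bounded inverse by Assumption 4.4(1). For small $r$, the identities
$$\Pi_x=\Pi_0(I-K_x+\Pi_0)^{-1},\qquad V_i=\Pi_xK_xG_i,\qquad Ru=(I-K_x+\Pi_x)^{-1}K_xg$$
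therefore show that $u$ is regular. So is $b$, because $I-T_x$ and its first two derivatives are $O(p)$. Put $U_k=\langle u(x_k)\rangle_k$ and $B_k=\langle b(x_k)\rangle_k$.

If the $j$-th visit is to group $i$, let
$$\chi_j=\widehat V_j-\bar V(x_k)+u_i(x_k,\gamma^{(R)})-u_i(x_k,\gamma^{(0)}).$$
Since $(I-K^R)u=R^{-1}\sum_{t=1}^RK^tg$, the $\chi_j$ are martingale differences along the visits. Their conditional moments are bounded. Thus
$$\zeta_k:=-\frac hS\sum_j\chi_j=-h\Big\{\frac1S\sum_j\widehat V_j-\bar V(x_k)\Big\}-\tau\{\langle u(x_k)\rangle_{k+1}-U_k\}\tag{6}$$
satisfies $\mathbb E_k\zeta_k=0$ and $\mathbb E_k|\zeta_k|^q\le C_q(\epsilon\tau)^{q/2}$.

By the one-step estimate (10) below, the last brace in (6) equals $-pB_k$ plus a centered term of size $\sqrt S/n$. Consequently
$$x_{k+1}=x_k+\Delta_k+\Delta'_k,\qquad\Delta_k=-h\{v(x_k)+B_k+\xi_k\}+\mathcal Z_k,\tag{7}$$
where $\Delta_k'$ is the displacement due to projection, $\mathbb E_k\xi_k=0$ and $\mathbb E_k|\xi_k|^q\le C_qS^{-q/2}$.

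**Moment bounds.** Set
$$s^2=\frac{1+\tau}n,\qquad\lambda=c_0\min\{h,p\},\qquad e_k=s+e^{-\lambda k/4},$$
where $c_0\le\min\{m/4,\kappa/2\}$ is chosen in Lemma A.5. That lemma gives $\|x_k\|_q+\|U_k\|_q+\|B_k\|_q\le C_qe_k$. By Lemma A.3, $\nu$ has second moment $O(1/n)$. Hence $W_2(\rho_k,\nu)\le Ce_k$, which proves the upper bound for $\tau\ge1$.

Let $k_0=\lceil8(\bar\delta+1)\lambda^{-1}\log n\rceil$. For $k\ge k_0$ we have $e_k\le2s$. Also $|\Delta_k'|\le|x_k+\Delta_k|\,1\{|x_k+\Delta_k|>r/2\}$, so Markov's inequality bounds $\|\Delta'_k\|_q$ by a multiple of any fixed power of $s$. Since $s^2\le h+h^{1/\bar\delta}$,
$$\|\Delta'_k\|_q\le C_qh^2s^2\qquad(k\ge k_0).\tag{8}$$

**Upper bound for $\tau\le1$.** For $k\le2k_0$ we have $n^{-1/2}\le Ce^{-c\lambda k}$, so the bound $Ce_k$ suffices. Now let $k\ge k_0$. Then $\|\Delta_k\|_q\le C_q\sqrt\epsilon$.

Put $\hat x_k=x_k-\tau U_k$ and $N_k=\langle Du(x_k)\rangle_{k+1}$, a bounded matrix. Taylor's theorem gives
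$$U_{k+1}-\langle u(x_k)\rangle_{k+1}=N_k(\Delta_k+\Delta'_k)+O(|\Delta_k|^2).$$
By (10), $\mathbb E_k[N_k\xi_k]=\mathbb E_k[(N_k-\mathbb E_kN_k)\xi_k]=O(1/n)$. Combining these facts with (6)–(8),
$$\hat x_{k+1}=\hat x_k-hv(x_k)+(I-\tau N_k)\mathcal Z_k+\zeta_k+\tau hN_k\{v(x_k)+B_k\}+\eta'_k+\iota'_k.\tag{9}$$
Here $\eta'_k=\tau h(N_k\xi_k-\mathbb E_k[N_k\xi_k])$ has $\|\eta'_k\|_2\le C\tau^{3/2}\sqrt\epsilon$, and $\|\iota'_k\|_2\le C\tau\epsilon$. Given the past, $Z_k$ is independent of $(N_k,\zeta_k,\eta'_k)$.

By Lemma A.1, $\zeta_k+\mathcal Z_k=\sqrt{2\epsilon A(x_k)}Z'_k+\omega_k$, with $\mathbb E_k\omega_k=0$ and $\|\omega_k\|_2\le C\tau\sqrt\epsilon$. Let $x'_k$ be the Euler chain of Lemma A.3, driven by $Z'_k$ and started from $\tilde\nu$ at time $k_0$. Apply Lemma A.2 to the extended coefficients, with
$$w_k=-\tau U_k,\qquad\eta_k=\omega_k-\tau N_k\mathcal Z_k+\eta'_k,\qquad\iota_k=\tau hN_k\{v(x_k)+B_k\}+\iota'_k.$$
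Each of the three error terms in that lemma is $O(h\tau^2/n)$. Hence $\|x_k-x'_k\|_2\le C\tau/\sqrt n$ for $k\ge2k_0$. Lemma A.3 and $h\le\tau$ complete the upper bound.

**Lower bound for large $\tau$.** Here $p\le h$ and $s^2\le2h/S$ are small. Let $k\ge k_0$. We first record an averaging fact.

(∗) Given the earlier visits, each first or second moment of $\widehat V_j-\bar V(x_k)$ or of $\chi_j$ differs from its value for stationary chains at $x=0$ by $O(s+p)$ in every $L^q$.

Indeed, such a moment is an average $\langle\Gamma(x_k)\rangle$ over the currently stored values. The family $\Gamma$ is bounded and Lipschitz in $x$ by Assumption 4.4(3). At most $S$ stored values have changed during the iteration, so (∗) follows from (11) and Lemma A.5. This argument applies for every $\tau$.

Let $\beta_j$ be the mean of $\widehat V_j-\bar V(x_k)$ given the earlier visits. Then
$$S\xi_k=\sum_j\{\widehat V_j-\bar V(x_k)-\beta_j\}+\sum_j(\beta_j-\mathbb E_k\beta_j).$$
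Positive kernels have nonnegative autocovariances. By (∗), the first sum therefore has second moment at least $S\{\operatorname{tr}\Psi^{(R)}-C(s+p)\}$. The second sum has $L^2$ norm $O(p\sqrt S)$, by (10) applied to $j-1$ visits. Thus $\|\xi_k\|_2^2\ge c/S$.

Now (7), (8) and Young's inequality give
$$\|x_{k+1}\|_2^2\ge\|x_k\|_2^2-Chs\|x_k\|_2+2chs^2\ge(1-C'h)\|x_k\|_2^2+chs^2.$$
So $\|x_k\|_2\ge cs$ for $k\ge2k_0$. It follows that $W_2(\rho_k,\nu)\ge cs-Cn^{-1/2}\ge c'\mathcal E$ when $\tau$ is large.

**Lower bound for small $\tau+p$.** We use Theorem 4.6, whose proof does not rely on the lower bounds. With $F=HJ^{-1}/n$, it gives
$$\mathcal D_k=\frac\tau n\int_0^\infty e^{-tF}\big\{\Psi^{(R)}+O(\sqrt\tau+\sqrt p)\big\}e^{-tF^\top}dt.$$
Hence $\operatorname{tr}\mathcal D_k\ge c\tau/n$. Both covariances are $O(1/n)$, so
$$W_2(\rho_k,\nu)\ge\sqrt{\operatorname{tr}\operatorname{Cov}(\rho_k)}-\sqrt{\operatorname{tr}\operatorname{Cov}(\nu)}\ge c\tau/\sqrt n.\qquad∎$$

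### A.4 Supporting Results for Theorem 4.5

**Lemma A.3 (Reference chain).** *For small $r$ and large $n$, there are global coefficients $\tilde V,\tilde A$, equal to $V,A$ on $\{|x|\le2r\}$, and a law $\tilde\nu$ with the following properties.*

1. *The map $\tilde v=\tilde V/n$ is $m$-strongly monotone, with $m>0$ independent of $r$, and has bounded first and second derivatives. The map $\sqrt{\tilde A}$ is Lipschitz.*
2. *Identity (2) holds for $(\tilde\nu,\tilde V,\tilde A)$. Moreover $\mathbb E_{\tilde\nu}|x|^q\le C_qn^{-q/2}$, and $W_2(\nu,\tilde\nu)=O(n^{-j})$ for every $j$.*
3. *The Euler chain $x\mapsto x-h\tilde v(x)+\sqrt{2\epsilon\tilde A(x)}Z$, started from $\tilde\nu$, stays within $W_2$ distance $Ch/\sqrt n$ of $\tilde\nu$.*

*Proof.* Write $\nu\propto e^{-\Phi}$. By (2), $V=A\nabla\Phi-\operatorname{div}A$. Hence $\nabla\Phi(0)=O(1)$, $\nabla^2\Phi(0)=J^{-1}HJ^{-1}+O(1)$, and $\nabla^3\Phi=O(n)$ near zero.

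Let $\Phi_2$ be the quadratic Taylor polynomial of $\Phi$ at zero. Let $\psi_r$ be a smooth cutoff at scale $r$, equal to one on $\{|x|\le2r\}$ and zero outside $\{|x|\le3r\}$. Set
$$\tilde A=J+\psi_r(A-J),\quad\tilde\Phi=\Phi_2+\psi_r(\Phi-\Phi_2),\quad\tilde V=\tilde A\nabla\tilde\Phi-\operatorname{div}\tilde A,\quad\tilde\nu\propto e^{-\tilde\Phi}.$$
Both $\nabla^2\tilde\Phi/n$ and $D\tilde v$ equal $H/n+O(r+1/(nr))$ everywhere. This proves strong monotonicity, and the other bounds in part 1 follow by differentiation.

The law $\tilde\nu$ is $cn$-strongly log-concave with mode $O(1/n)$, so it has Gaussian tails at scale $n^{-1/2}$. The laws $\nu$ and $\tilde\nu$ agree after conditioning on $\{|x|\le2r\}$. Their second moments outside that ball are $O(n^{-j})$ for every $j$. This proves part 2.

For part 3 we compare marginals directly, in the spirit of Alfonsi et al. (2015). Rescale space by $\sqrt n$, writing $\mathsf v(x)=\sqrt n\,\tilde v(x/\sqrt n)$ and $\mathsf A(x)=\tilde A(x/\sqrt n)$. Let $X$ have the rescaled law $\tilde\nu$, and put $X_t=X-t\mathsf v(X)+\sqrt{2t\mathsf A(X)}Z$. Summing over repeated indices,
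$$\frac d{dt}\mathbb E\psi(X_t)=\mathbb E[\mathsf A_{ij}(X)\partial_{ij}\psi(X_t)-\mathsf v_i(X)\partial_i\psi(X_t)].$$
Apply (2) to the functions $x\mapsto\mathbb E[\partial_i\psi(X_t)\mid X=x]$. The terms of order one cancel, leaving
$$\frac d{dt}\mathbb E\psi(X_t)=t\,\mathbb E\big[(\mathsf A_{ij}\partial_j\mathsf v_l)(X)\,\partial_{il}\psi(X_t)-(\mathsf A_{ij}\partial_j\mathsf A_{ll'})(X)\,\partial_{ill'}\psi(X_t)\big].$$

The pair $(X,X_t-X)$ has density $q_t(x,z)$, equal to the density of $X$ times the $N(-t\mathsf v(x),2t\mathsf A(x))$ density at $z$. At the sampled point, $z+t\mathsf v=\sqrt{2t\mathsf A}Z$. The first two $x$-derivatives of $\log q_t$ are therefore bounded by a polynomial in $|X|$ and $|Z|$, uniformly in $n$ and $t\le1$.

Integrate by parts in $x$ at fixed $z$, once in the first term and twice in the second. The result has the form $\mathbb E[Y_t^\top\nabla\psi(X_t)]$ with $\|Y_t\|_2\le Ct$. By (5), one step moves $\tilde\nu$ by at most $Ch^2/\sqrt n$ in the original units. By Lemma A.2, the Euler kernel contracts $W_2$ by $(1-mh)^{1/2}$. Summing the geometric series proves part 3. ∎

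For the next lemma, put $a=e^{-\kappa p}$ and $T=T_0$. Let $\operatorname{osc}\varphi$ be the largest diameter of the range of a $\varphi_i$. For $q\ge4$, let $Y_q=\sup_k\|x_k\|_q/e_k$, which is finite because $|x_k|\le2r$. In Lemmas A.4 and A.5, an unsubscripted $C$ depends on neither $q$ nor $r$.

**Lemma A.4 (Response of the stored variables).** *For bounded $\varphi$, the variable $\mu_k(\varphi)=\langle\varphi\rangle_{k+1}-\langle T_{x_k}\varphi\rangle_k$ satisfies*
$$\mathbb E_k\mu_k(\varphi)=0,\qquad(\mathbb E_k|\mu_k(\varphi)|^q)^{1/q}\le C_q\frac{\sqrt S}n\operatorname{osc}\varphi.\tag{10}$$
*For deterministic $\varphi$,*
$$\|\langle\varphi\rangle_k-\bar\Pi\varphi\|_q\le(C_q+CY_q)\,e_k\operatorname{osc}\varphi.\tag{11}$$
*For regular $\varphi$, put $M_j=\bar\Pi[\{(I-T)T^j\varphi(0)\}g(0)^\top]$ and $\mathcal M_k=\sum_{l<k}\mu_l(T^{k-1-l}\varphi(0))$. Then $|M_j|\le Cpa^j$, $\|\mathcal M_k\|_q\le C_qn^{-1/2}$, and*
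$$\langle\varphi(x_k)\rangle_k=\sum_{l<k}M_{k-1-l}J^{-1}(x_k-x_l)+\mathcal M_k+\mathcal R_k,\tag{12}$$
*where $\|\mathcal R_k\|_q\le(C_q+CrY_q)e_k$ and also $\|\mathcal R_k\|_q\le C_q(1+Y_{2q})^2e_k^2$.*

*Proof.* The average of $Q_{x_k}^{S-j}\varphi$ over the values stored after $j$ visits is a martingale in $j$. Its increments are at most $2\operatorname{osc}\varphi/n$. This proves (10).

Assumption 4.4(1) gives $\operatorname{osc}(T\varphi)\le a\operatorname{osc}\varphi$. Telescoping $\langle T^{k-l}\varphi\rangle_l$ in $l$ yields
$$\langle\varphi\rangle_k=\langle T^k\varphi\rangle_0+\sum_{l<k}\mu_l(T^{k-1-l}\varphi)+\sum_{l<k}\langle(T_{x_l}-T)T^{k-1-l}\varphi\rangle_l.\tag{13}$$
Normalize so that $\operatorname{osc}\varphi\le1$. The first term is within $a^k$ of $\bar\Pi\varphi$. The second has $L^q$ norm at most $C_qn^{-1/2}$, by (10). The operator $T_x-T$ annihilates constants and has norm $O(p|x|)$, so the third term is at most $Cp\sum_{l<k}a^{k-l}|x_l|$. As $p\sum_{l<k}a^{k-l}e_l\le Ce_k$, this proves (11).

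The third term is also at most $Cr$ almost surely. Using $|x_k|\le2r$ on the other two terms, we get
$$\big\||x_k|\,|\langle\varphi\rangle_k-\bar\Pi\varphi|\big\|_q\le(C_q+CrY_q)e_k.\tag{14}$$

Now let $\varphi$ be regular. Differentiate $\Pi_x\varphi(x)=0$ and $\Pi_xT_x=\Pi_x$ at zero, using (4). This gives
$$\bar\Pi D\varphi(0)=\sum_{j\ge0}M_jJ^{-1},\qquad\bar\Pi\big[(DT)(0)\,T^j\varphi(0)\big]=-M_jJ^{-1}.$$
The bound on $M_j$ follows from $I-T=O(p)$ and $\operatorname{osc}(T^j\varphi(0))\le Ca^j$.

Expand $\varphi(x_k)$ to first order, apply (13) to $\varphi(0)$, and expand each $T_{x_l}$ to first order. Replacing the averages that multiply $x_k$ and $x_l$ by their $\bar\Pi$-means gives (12). The remainder $\mathcal R_k$ is bounded by $Ca^k$ plus a weighted sum of terms
$$|x_l|^2\qquad\text{and}\qquad|x_l|\,|\langle\psi\rangle_l-\bar\Pi\psi|,$$
with deterministic $\psi$ of oscillation at most one. The weights are $O(1)$ for $l=k$ and $O(pa^{k-l})$ for $l<k$. The first bound on $\mathcal R_k$ follows from (14). The second follows from (11) and Hölder's inequality. ∎

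The memory term in (12) is not small when $R=1$. Positivity of the kernels lets us control it by an energy argument of the kind used for delay equations.

**Lemma A.5 (Stability).** *For sufficiently small $c_0,r,h$, we have $Y_q\le C_q$ for every $q\ge4$. Consequently $\|x_k\|_q+\|U_k\|_q+\|B_k\|_q\le C_qe_k$.*

*Proof.* Write $Y=Y_q$, and apply (12) to $\varphi=b$. The function $(I-T)T^jb(0)$ is obtained by applying to $g(0)$ a polynomial in $K_0$ that is nonnegative on $[0,1]$. Hence each $M_j$ is symmetric and positive semidefinite. In particular,
$$-2x^\top M_j(x-x')\le x'^\top M_jx'-x^\top M_jx.$$
Replacing $J^{-1}$ by $I$ in (12) costs at most $CrYe_k$ in $L^q$.

Projection does not increase the distance to zero. So (7) and Young's inequality give
$$|x_{l+1}|^2\le(1-mh)|x_l|^2+h\mathcal Q_l+2x_l^\top(\mathcal Z_l-h\xi_l)+hE_l,$$
where
$$\mathcal Q_l=\sum_{j<l}\big(x_j^\top M_{l-1-j}x_j-x_l^\top M_{l-1-j}x_l\big).$$
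The term $E_l$ collects $|\Delta_l|^2/h$ and $m^{-1}$ times the square of the remaining part of $B_l$. Thus $\|E_l\|_{q/2}\le\Upsilon e_l^2$, where
$$\Upsilon=C_q(1+Y)+C(r^2+h)Y^2.$$
The martingale difference has $L^{q/2}$ norm at most $C_q\sqrt h\,Ye_l^2$.

Take $\lambda'\in\{\lambda,mh/2\}$, multiply by $\varpi_l=e^{-\lambda'(k-1-l)}$, and sum over $l<k$. Using Burkholder's inequality and $e_l^2\le e^{\lambda(k-l)/2}e_k^2$,
$$|x_k|^2+\frac{mh}2\sum_{l<k}\varpi_l|x_l|^2\le h\sum_{l<k}\varpi_l\mathcal Q_l+\frac h{\lambda'}\mathcal N,\qquad\|\mathcal N\|_{q/2}\le C\Upsilon e_k^2.\tag{15}$$

First take $\lambda'=\lambda$. Exchanging the order of summation,
$$\sum_{l<k}\varpi_l\mathcal Q_l\le\sum_{l<k}\varpi_l\,x_l^\top\Big\{\sum_{j\ge0}(e^{\lambda(j+1)}-1)M_j+\sum_{j\ge l}M_j\Big\}x_l\le C\sum_{l<k}\varpi_l\Big(\frac\lambda p+a^l\Big)|x_l|^2.$$
Choose $c_0$ so that $C\lambda/p\le m/4$. This part is absorbed by the left side of (15). The other part can be included in $\mathcal N$, because $a^l|x_l|^2\le Ce_l^2$. Therefore
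$$\mathcal A_k=\lambda\sum_{l<k}e^{-\lambda(k-1-l)}|x_l|^2\quad\text{satisfies}\quad\|\mathcal A_k\|_{q/2}\le C\Upsilon e_k^2.$$

Next take $\lambda'=mh/2$, and use $\mathcal Q_l\le Cp\sum_{j<l}a^{l-j}|x_j|^2$. Both $mh/2$ and $\kappa p$ are at least $2\lambda$, so
$$hp\sum_{l=j+1}^{k-1}\varpi_la^{l-j}\le C\min\{h,p\}\,e^{-\lambda(k-1-j)}.$$
Hence $h\sum_l\varpi_l\mathcal Q_l\le C\mathcal A_k$, and (15) gives $\|x_k\|_q^2\le C\Upsilon e_k^2$. Taking the supremum over $k$,
$$Y^2\le C_q(1+Y)+C(r^2+h)Y^2.$$
Once $C(r^2+h)\le1/2$, it follows that $Y\le C_q$. The bounds on $U_k$ and $B_k$ now follow from (12). ∎

### A.5 Proof of Theorem 4.6

The claimed identity is covariant under linear changes of coordinates, so we keep those of Appendix A.3. Let $k\ge2k_0$ and $\varrho=\sqrt\tau+\sqrt p$, and note that $\varrho\ge n^{-1/2}$. Put
$$F=Dv(0)=HJ^{-1}/n,\qquad\Lambda=\bar\Pi[u(0)g(0)^\top].$$
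The matrix $\Lambda$ is symmetric by reversibility. By (4), (11) and Lemma A.5, $N_k=\Lambda J^{-1}+O(n^{-1/2})$ in every $L^q$.

**Decorrelation.** We claim that
$$|\mathbb E[U_kx_k^\top]|+|\mathbb E[B_kx_k^\top]|\le C\varrho/n.\tag{16}$$
Use (12). Its remainder contributes $O(n^{-3/2})$. For $k_0\le l\le k$, equations (7) and (8) give
$$\|x_k-x_l\|_2\le C\sqrt{(k-l)\epsilon}+C(k-l)h/\sqrt n.$$
Earlier indices have total weight $O(a^{k_0})=O(1/n)$. The memory term in (12) therefore has $L^2$ norm $O(\varrho/\sqrt n)$.

For the martingale term, let $\mathcal M_{k,j}$ be the part of $\mathcal M_k$ with $l<j$. Then $\|\mathcal M_{k,j}\|_2\le Ca^{k-j}n^{-1/2}$. Passing from $j\ge k_0$ to $j+1$ changes $\mathbb E[\mathcal M_{k,j}x_j^\top]$ by
$$\mathbb E\big[\mathcal M_{k,j}\,\mathbb E_j(x_{j+1}-x_j)^\top\big]+\mathbb E\big[(\mathcal M_{k,j+1}-\mathcal M_{k,j})(\Delta'_j-h\xi_j)^\top\big]=O(a^{k-j}h/n).$$
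These changes sum to $O(\tau/n)$, and the value at $j=k_0$ is $O(n^{-2})$. This proves (16).

**Covariance of the noise.** Consider a stationary inner chain at $x=0$, and let $z=\sum_{t\ge0}K^tg=g+Ru$. Then
$$\chi_j=V_i-\bar V+\frac1R\sum_{t=1}^R\{z(\gamma^{(t)})-Kz(\gamma^{(t-1)})\}.$$
The summands are martingale differences, each with covariance
$$\Pi[z^{\otimes2}-(Kz)^{\otimes2}]=\Pi[g^{\otimes2}]+2R\,\Pi[ug^\top].$$
By (∗), it follows that
$$\mathbb E\zeta_k^{\otimes2}=\epsilon\tau\{\Psi^{(R)}+2\Lambda+O(\varrho)\}.$$

**Cancellation.** In the increment (9), all terms other than $(I-\tau N_k)\mathcal Z_k$ and $\zeta_k$ have $L^2$ norm $O(\sqrt{\epsilon\tau}\,\varrho)$. Only $\iota'_k$ can correlate with the Gaussian term, and this contributes $O(\tau\epsilon^{3/2})$. Hence
$$\mathbb E(\hat x_{k+1}-\hat x_k)^{\otimes2}=2\epsilon\,\mathbb EA(x_k)-4\epsilon\tau\Lambda+\epsilon\tau(\Psi^{(R)}+2\Lambda)+O(\epsilon\tau\varrho).$$

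We have shown that $W_2(\rho_k,\tilde\nu)\le C\tau/\sqrt n$. Together with (2), this gives $\mathbb E[v(x_k)x_k^\top]=J/n+O(\varrho/n)$. Using (9), (16) and $v(x)=Fx+O(|x|^2)$,
$$\mathbb E[(\hat x_{k+1}-\hat x_k)\hat x_k^\top]=-h\,\mathbb E[v(x_k)x_k^\top]+\epsilon\tau\Lambda+O(\epsilon\tau\varrho).$$
Add this identity and its transpose to the previous one. The coefficients of $\epsilon\tau\Lambda$ sum to $-4+2+2=0$. With $\psi(x)=\operatorname{Sym}\{\tilde v(x)x^\top\}-2\tilde A(x)/n$, we obtain
$$\mathbb E\hat x_{k+1}^{\otimes2}-\mathbb E\hat x_k^{\otimes2}=-h\,\mathbb E\psi(x_k)+\epsilon\tau\Psi^{(R)}+O(\epsilon\tau\varrho).$$

**Conclusion.** Let $D_k=\mathbb E\hat x_k^{\otimes2}-\mathbb E_{\tilde\nu}x^{\otimes2}$. By (16), replacing $\hat x_k$ by $x_k$ changes $D_k$ by $O(\tau\varrho/n)$.

By (2), $\mathbb E_{\tilde\nu}\psi=0$. The function $\psi(x)-\operatorname{Sym}(Fx^{\otimes2})$ has derivative $O(|x|^2+1/n)$, so its expectations under $\rho_k$ and $\tilde\nu$ differ by $O(\tau n^{-3/2})$. Thus
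$$D_{k+1}=D_k-h\operatorname{Sym}(FD_k)+\epsilon\tau\{\Psi^{(R)}+O(\varrho)\}.$$
Since $F+F^\top\succeq2mI$, the linear part contracts the Hilbert–Schmidt norm by $1-mh$ for small $h$. For $k\ge3k_0$, therefore,
$$\operatorname{Sym}(FD_k)=\frac\tau n\{\Psi^{(R)}+O(\varrho)\}.$$

Finally, $\mathbb E_{\tilde\nu}\tilde v=0$ shows that $\tilde\nu$ has mean $O(1/n)$. The mean of $\rho_k$ is within $C\tau/\sqrt n$ of it. With Lemma A.3(2), this gives $\mathcal D_k=D_k+O(\tau\varrho/n)$, and the theorem follows. ∎

### A.6 Proof of Proposition 5.1

**Part (a).** Drop the group index. From $\gamma$, the sampler draws independent $\omega_j\sim\mathrm{PG}(M,\eta_j)$. It then draws a Gaussian $\gamma'$ with
$$\text{covariance }\ \Sigma_\omega=\Big(\Omega+\sum_j\omega_jz_j^{\otimes2}\Big)^{-1},\qquad\text{mean }\ \Sigma_\omega\sum_jz_j\big(y_j-M/2-\omega_jx_j^\top\beta\big).$$
This kernel is a conditional expectation operator composed with its adjoint, so it is reversible and positive semidefinite.

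By Polson et al. (2013), $\mathrm{PG}(M,\eta)$ has density $\cosh^M(\eta/2)e^{-\eta^2\omega/2}$ with respect to $\mathrm{PG}(M,0)$. It is also the law of
$$\sum_{l\ge1}\frac{\Gamma_l}{2\pi^2(l-1/2)^2+\eta^2/2},$$
where the $\Gamma_l$ are independent Gamma$(M,1)$ variables. Minkowski's inequality gives $\|\omega\|_q\le C_q/(1+|\eta|)$.

Since $\Sigma_\omega\preceq\Omega^{-1}$, all moments of $\gamma'$ are bounded uniformly in $\gamma$. The gradient $G$ and its parameter derivatives are $O(1+|\gamma'|^2)$. This proves condition 2.

With probability at least $1/2$, all $\omega_j$ lie below a constant. On this event the density of $\gamma'$ is bounded below on the unit ball. This minorization completes condition 1; compare Choi & Hobert (2013).

The parameter derivatives of orders one to three of the log-density of $(\omega,\gamma')$ are bounded by a polynomial in $|\gamma'|$ and the $(1+|\eta_j|)\omega_j$. These variables have bounded moments, uniformly in $\gamma$. The density multiplied by any monomial in $G$ therefore has three derivatives bounded in $L^1$, uniformly in $\gamma$. This proves condition 3. The identities (4) follow by dominated convergence.

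**Part (b).** A group takes finitely many values, whose probabilities under $P_\theta$ are smooth and positive. Up to an additive constant, $(f-f_0)/n=\mathrm{KL}(\widehat P_n\|P_\theta)$, where the empirical law $\widehat P_n$ converges to $P_{\theta^\dagger}$ almost surely.

Thus $f/n$ converges locally in $C^3$ to a function with a nondegenerate minimum at $\theta^\dagger$. This gives a critical point $\theta^*\to\theta^\dagger$ and the local bounds of Assumption 4.3.

Fix a neighborhood of $\theta^\dagger$. By identifiability and Pinsker's inequality, there is $c>0$ such that eventually $\mathrm{KL}(\widehat P_n\|P_\theta)\ge2c$ outside it. On a smaller fixed neighborhood, which has positive prior mass, the divergence is eventually at most $c$. The posterior second moment outside the first neighborhood is therefore $O(e^{-cn})$. The same comparison shows that the maximum likelihood estimate is consistent, which proves the claim about the pilot. ∎
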